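\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythe}{Theorem}
\newtheorem{mycol}{Corollary}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Up}{U_\perp}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}{\begin{bmatrix}}
\newcommand{\emat}{\end{bmatrix}}

\begin{document}
\title{Linear Networks with $m$ Latent Noise Sources Are Generically Reconstructible from Intrinsic Noise and $m+1$ Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable linear network of unknown topology and unknown order. Each of its $p$ measured nodes carries its own white noise, and its latent states are driven by $m$ further noise sources. The output spectral density does not determine such a network, and the deterministic theory asks for $p$ experiments, each measuring the transfer function from one scalar input. We show that the two kinds of data together reduce this number to $m+1$. Suppose that no eigenvalue of the latent dynamics has two independent modes out of reach of the latent noise. Then, for almost every choice of $m+1$ input directions, one spectral factorization returns the response to all inputs, and hence the causal structure among the measured nodes. Every network of least order that fits the data has this response. The count is sharp: given $m$ input directions, $1\le m<p$, almost every network with more than $m$ latent states shares its data with a different network of the same order.

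For any set of experiments we describe all networks that fit the data, bound the reconstruction error and give a necessary and sufficient condition for it to vanish. We also give a graphical condition for experiments on single nodes and a condition for stability under errors in the data. If the latent dynamics are stable and two generic rank conditions hold, $2m+1$ single-node experiments determine the causal structure even when each node has any number of additional private noise sources.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} network can be studied by perturbing it or by watching it fluctuate. Perturbations reveal causal effects but are costly, whereas fluctuations are free but mix causal effects with the influence of unmeasured causes. In gene expression, for example, the noise of each gene is accompanied by extrinsic noise that acts on many genes at once \cite{elowitz}. It is natural to ask how many perturbations are still needed once the fluctuations have been recorded. We first review what is known for each kind of data.

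For Linear, Time-Invariant (LTI) networks with $p$ measured, or \emph{manifest}, nodes, Gon\c{c}alves and Warnick \cite{GW} showed that an unknown topology can be recovered when every node receives its own input. This takes $p$ experiments. The identifiability theory of \cite{weerts} allows noise to serve as excitation, but does so through prior restrictions on how the noise enters. Requirements can be lowered if the topology is known \cite{HGB,shi} or sparse \cite{sparse}. For static linear models with feedback and unrestricted confounding, every variable must be intervened on in some experiment \cite{hyttinen}.

Reconstruction from fluctuations goes back to Granger \cite{granger}. Hayden, Yuan and Gon\c{c}alves \cite{HYG} determined when it is well posed for LTI networks of least order. If each manifest node has its own noise and there is no other source, the spectral density determines the minimum-phase network, and the other candidates come from a Riccati equation. If the latent states are noisy too, they found a continuum of networks with the same spectral density. Latent causes have been handled by sparsity together with low rank \cite{jalali,zorzi}, and by instrumental variables for chosen drift coefficients \cite{pennig,garcez}. Few interventions combined with steady-state data are studied in \cite{saleh}. We know of no result that allows latent noise, arbitrary topology and arbitrary latent dynamics, and bounds the number of scalar inputs independently of $p$.

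This paper gives such a bound. Measuring the response to an input also measures the response to the intrinsic noise that enters in the same direction, so that noise can be subtracted from the spectral density. After $k$ experiments, $p$ outputs remain driven by $p-k+m$ sources. When $k>m$ this system has more outputs than inputs. It then generically has no zeros, and zeros are what make the factorization ambiguous.

There are three contributions. First, for any stable network and any experiments, we construct a canonical network from the data, bound its error, and characterise when it is the true one (Theorems \ref{th:all} and \ref{th:exact}). Second, we show that $m+1$ generic experiments suffice under a multiplicity condition on the latent modes, and that $m$ in general do not (Theorem \ref{th:count}). The Riccati solutions and the continuum of \cite{HYG} are instances of the cases $k=m=0$ and $k=0<m$. Third, under further conditions stated with each result, we treat single-node experiments, inexact data, private latent noise and nonlinear couplings (Theorems \ref{th:graph}--\ref{th:nl}).

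The tools are classical. We use the parametrization of spectral factors \cite{youla,anderson,LP} and the reflection of zeros familiar from econometrics \cite{lippi}. Our error bound is a boundary Schwarz lemma of Julia--Carath\'eodory type, and our exactness condition is a variant of strong detectability \cite{hautus}. The generic absence of zeros in tall systems is treated in \cite{AD}, and generic zeros of structured systems in \cite{woude}. Section \ref{sec:priv} borrows the identification argument of factor analysis \cite{AR}.

Section \ref{sec:pre} sets up the problem and Section \ref{sec:main} contains the main results. Examples follow in Section \ref{sec:ex}, two extensions in Section \ref{sec:ext} and conclusions in Section \ref{sec:conc}. Three proofs are deferred to the Appendices.

\subsection*{Notation}
Rational matrices have real coefficients, and $F^*(s):=F(-s)^T$. The open right half-plane is $\CC_+$. A rational matrix is \emph{stable} if it is proper and has no pole with $\mathrm{Re}(s)\ge0$. Its \emph{normal rank} is its rank at all but finitely many points. We write $F(\mathcal I,\mathcal J)$ for a submatrix, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on Hermitian matrices. ``Almost every'' refers to Lebesgue measure.

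\section{Preliminaries}\label{sec:pre}

\subsection{Spectral Factorization}

Two standard results are needed. Both allow the spectral density to be singular.

\begin{mylem}[\cite{youla}]\label{lem:youla}
Let $\Psi=\Psi^*$ be a rational $p\times p$ matrix of normal rank $r$, bounded and positive semidefinite on the imaginary axis. There is a stable $p\times r$ matrix $R_0$ with $R_0R_0^*=\Psi$ that has full column rank throughout $\CC_+$. It is unique up to a constant orthogonal right factor, and it has a rational left inverse without poles in $\CC_+$. Every stable $R$ with $RR^*=\Psi$ equals $R_0\Theta$ for a stable $\Theta$ with $\Theta\Theta^*=I$.
\end{mylem}

\noindent We call $R_0$ the \emph{minimum-phase factor} of $\Psi$.

\begin{mylem}[Positive-real lemma \cite{anderson}]\label{lem:pr}
Let $Z$ be stable with $Z+Z^*\succeq0$ on the imaginary axis, and let $(A,B_z,C,D_z)$ be a minimal realization of $Z$. Then $Z+Z^*=FF^*$ for some $F=C(sI-A)^{-1}B+D$ with the same $A$ and $C$.
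\end{mylem}

\subsection{Networks with Latent Noise}

A \emph{network} of order $n=p+l$ is a system
\begin{equation}\label{eq:net}
\bmat\dot y\\ \dot z\emat=\bmat A_{11}&A_{12}\\A_{21}&A_{22}\emat\bmat y\\ z\emat+\bmat I\\0\emat(e+u)+\bmat0\\B_2\emat v
\end{equation}
with manifest states $y\in\RR^p$, latent states $z\in\RR^l$ and known input $u$. Write $A$ for the state matrix and $C=[I\ \ 0]$. The next two assumptions are part of the definition of a network.

\begin{myass}
All eigenvalues of $A$ have negative real part.
\end{myass}
\begin{myass}
The components of $e(t)\in\RR^p$ and $v(t)\in\RR^q$ are unobserved, independent white noises of unit intensity.
\end{myass}

Unequal positive intensities on the manifest nodes can be read from the spectral density at high frequency and scaled away. The matrix $B_2$ is arbitrary. With $B_2=0$ we obtain the class treated by the algorithm of \cite[Sec.~III-C]{HYG}, and with $B_2$ diagonal and invertible the fully noisy class of \cite[Sec.~V]{HYG}. The realization need not be minimal and $A_{22}$ need not be stable.

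Eliminating $z$ gives $y=G(e+u)+Hv$, where
\begin{equation}\label{eq:GH}
G^{-1}=sI-A_{11}-A_{12}(sI-A_{22})^{-1}A_{21},\qquad H=GL,\qquad L=A_{12}(sI-A_{22})^{-1}B_2 .
\end{equation}
We call $G$ the \emph{response matrix}. The \emph{number of latent sources} $m$ is the normal rank of $L$, so $m\le q$. The output spectral density for $u=0$ is
\begin{equation*}
\Phi=GG^*+HH^* .
\end{equation*}

The causal structure among the manifest nodes is the matrix $Q$ of the Dynamical Structure Function \cite{GW}:
\begin{equation}\label{eq:Q}
Q=I-\big(\diag G^{-1}\big)^{-1}G^{-1},
\end{equation}
where $\diag$ keeps only the diagonal entries. Two response matrices $G$ and $G'$ give the same $Q$ exactly when $G^{-1}G'$ is diagonal. The direct couplings appear in the expansion $G=I/s+A_{11}/s^2+O(s^{-3})$.

\begin{mylem}\label{lem:real}
A pair $(G,H)$ comes from a network if and only if both matrices are stable, $sG\to I$ and $sH\to0$ as $s\to\infty$. The order can be taken equal to the McMillan degree of $[G\ \ H]$.
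\end{mylem}
\begin{IEEEproof}
Necessity is clear. Conversely, a minimal realization $(A,[B_e\ \ B_v],C)$ of $[G\ \ H]$ has $CB_e=I$ and $CB_v=0$. The columns of $B_e$ and a basis of $\ker C$ form a basis in which it reads \eqref{eq:net}.
\end{IEEEproof}

\subsection{Experiments}

An \emph{experiment} applies one scalar signal along a known direction in $\RR^p$ and measures the transfer function to $y$. Thus $k$ experiments give $GU$ for a $p\times k$ matrix $U$. Only the range of $U$ matters, so we take its columns orthonormal and complete them to an orthogonal matrix $[U\ \ \Up]$. The value $k=0$ is allowed.

\begin{mydef}[Consistency]
The \emph{data} are the pair $(\Phi,GU)$. A network is \emph{consistent} if it produces the same data. It has \emph{least order} if no consistent network has smaller order.
\end{mydef}

The data determine the \emph{residual spectral density}
\begin{equation}\label{eq:Psi}
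\Psi:=\Phi-(GU)(GU)^*=RR^*,\qquad R:=[G\Up\ \ H].
\end{equation}
Let $R_0$ be its minimum-phase factor and $K:=\lim_{s\to\infty}sR_0(s)$.

\begin{mydef}[Canonical response]
The canonical response of the data is
\begin{equation}\label{eq:Ghat}
\hat G:=GUU^T+R_0K^T .
\end{equation}
\end{mydef}

This does not depend on the orthogonal freedom in $R_0$. Since $KK^T=\lim\omega^2\Psi(i\omega)=\Up\Up^T$, we may fix that freedom so that
\begin{equation*}
K=\Up J^T,\qquad J:=\bmat I\\0\emat\in\RR^{r\times(p-k)}.
\end{equation*}
Then $\hat GU=GU$ and $\hat G\Up=R_0J$. Define $\hat A_{11}$ by $\hat G=I/s+\hat A_{11}/s^2+O(s^{-3})$.

\subsection{Blind Frequencies}

The latent states act on the manifest nodes through $A_{12}z$. What matters is whether this action can be invisible in the probed directions.

\begin{mydef}[Blind frequency]
A number $\lambda\in\CC$ is \emph{blind} for $U$ if $\dot z=A_{22}z+B_2v$ has a solution $(z,v)$, equal to $e^{\lambda t}$ times a complex polynomial in $t$, such that $U^TA_{12}z\equiv0$ and $A_{12}z\not\equiv0$.
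\end{mydef}

The definition involves neither $A_{11}$ nor $A_{21}$. It has the following algebraic form, proved in Appendix \ref{app:blind}.

\begin{mylem}\label{lem:blind}
A nonempty set $\mathcal D\subset\CC$ contains no blind frequency if and only if some rational matrix $Y=[Y_1\ \ Y_2]$ without poles in $\mathcal D$ satisfies
\begin{equation}\label{eq:Y}
Y_1\Up=I,\qquad Y_2B_2=0,\qquad Y_1A_{12}=Y_2(sI-A_{22}).
\end{equation}
\end{mylem}

Blind frequencies produce other consistent networks through the next lemma. For $k=0$, its first part is the transformation of \cite[Sec.~V]{HYG}.

\begin{mylem}\label{lem:flip}
Let $S=S^T$ satisfy $SA_{12}^TU=0$ and
\begin{equation}\label{eq:ric}
B_2B_2^T+A_{22}S+SA_{22}^T-SA_{12}^TA_{12}S=B_2'B_2'^T .
\end{equation}
Then there is a consistent network of the same order, with latent noise matrix $B_2'$, for which
\begin{equation}\label{eq:Gprime}
G'=G\big(I+A_{12}(sI-A_{22})^{-1}SA_{12}^T\big),\qquad A_{11}'=A_{11}+A_{12}SA_{12}^T .
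\end{equation}
In particular, suppose that real matrices $\Pi,\Lambda,\Xi$ and an invertible symmetric $\Omega$ satisfy
\begin{equation}\label{eq:zero}
\Pi\Lambda=A_{22}\Pi+B_2\Xi,\qquad U^TA_{12}\Pi=0,\qquad \Lambda^T\Omega+\Omega\Lambda=\Pi^TA_{12}^TA_{12}\Pi+\Xi^T\Xi .
\end{equation}
Then one may take $S=\Pi\Omega^{-1}\Pi^T$ and $B_2'=B_2-\Pi\Omega^{-1}\Xi^T$, which leaves $q$ unchanged.
\end{mylem}
\begin{IEEEproof}
Put
\begin{equation*}
B=\bmat I&0\\0&B_2\emat,\qquad B'=\bmat I&0\\SA_{12}^T&B_2'\emat,\qquad \bar S=\bmat0&0\\0&S\emat .
\end{equation*}
By \eqref{eq:ric}, $B'B'^T-BB^T=A\bar S+\bar SA^T=-(sI-A)\bar S-\bar S(sI-A)^*$. Since $C\bar S=0$, the systems $(A,B,C)$ and $(A,B',C)$ have the same spectral density. The coordinates $z'=z-SA_{12}^Ty$ put the second in the form \eqref{eq:net}, and \eqref{eq:Gprime} follows. The condition $SA_{12}^TU=0$ gives $G'U=GU$.

For the last part, substitute $A_{22}\Pi=\Pi\Lambda-B_2\Xi$ and then use the Lyapunov equation in \eqref{eq:zero}. This gives
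\begin{equation*}
A_{22}S+SA_{22}^T=SA_{12}^TA_{12}S+\Pi\Omega^{-1}\Xi^T\Xi\Omega^{-1}\Pi^T-B_2\Xi\Omega^{-1}\Pi^T-\Pi\Omega^{-1}\Xi^TB_2^T,
\end{equation*}
which is \eqref{eq:ric}.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

Fix a network \eqref{eq:net} and its data. Section \ref{sec:all} describes all consistent networks, and Section \ref{sec:exact} decides when $\hat G=G$. Sections \ref{sec:count} and \ref{sec:graph} turn this criterion into a count of experiments. Section \ref{sec:alg} gives the resulting procedure. The case $k=p$ is trivial, so the proofs assume $k<p$.

\subsection{All Consistent Networks}\label{sec:all}

\begin{mythe}\label{th:all}
For any network and any $U$ the following hold.
\begin{enumerate}
\item[(a)] A matrix $G'$ is the response matrix of a consistent network if and only if $G'U=GU$ and $G'\Up=R_0\Theta$, where $\Theta$ is stable, $\|\Theta(i\omega)\|\le1$ for all $\omega$, and $\Theta(\infty)=J$. In particular $\hat G$ is such a matrix.
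\item[(b)] The matrix $M:=\hat A_{11}-A_{11}$ is symmetric, $MU=0$, and
\begin{equation}\label{eq:bound}
\frac1{2\pi}\int_{-\infty}^{\infty}\big[(\hat G-G)^*\,\Phi^{-1}(\hat G-G)\big](i\omega)\,d\omega\ \preceq\ M .
\end{equation}
Hence $M\succeq0$, and $\hat G=G$ if and only if $\tr\hat A_{11}=\tr A_{11}$.
\end{enumerate}
\end{mythe}

\begin{IEEEproof}
(a) If $(G',H')$ is consistent, then $[G'\Up\ \ H']$ is a stable factor of $\Psi$. By Lemma \ref{lem:youla},
\begin{equation}\label{eq:Theta}
[G'\Up\ \ H']=R_0[\Theta\ \ \Theta_2],\qquad \Theta\Theta^*+\Theta_2\Theta_2^*=I,
\end{equation}
with $\Theta$ and $\Theta_2$ stable. So $\Theta$ is a contraction on the axis. From $sG'\to I$ we get $K\Theta(\infty)=\Up$, that is, $J^T\Theta(\infty)=I$. A contraction with upper block $I$ has lower block zero, so $\Theta(\infty)=J$.

Conversely, given $\Theta$, let $\Theta_2$ be a stable factor of $I-\Theta\Theta^*$ and put $H'=R_0\Theta_2$. Then $J^T\Theta_2(\infty)=0$, so $sH'\to0$, and also $sG'\to I$. By Lemma \ref{lem:real} the pair comes from a network, and by \eqref{eq:Theta} that network is consistent.

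(b) Take $\Theta$ for the true network. Put $\Delta=J-\Theta$ and $\Delta_1=J^T\Delta=M_1/s+O(s^{-2})$. Then $\hat G-G=R_0\Delta\Up^T$. Multiplying by $s^2$ and letting $s\to\infty$ gives $M=\Up M_1\Up^T$. On the imaginary axis,
\begin{equation}\label{eq:julia}
0\preceq\Delta^*\Delta=\Delta_1+\Delta_1^*-(I-\Theta^*\Theta)\preceq\Delta_1+\Delta_1^*=\frac{M_1-M_1^T}{i\omega}+O(\omega^{-2}).
\end{equation}
Letting $\omega\to+\infty$ and $\omega\to-\infty$ shows that $M_1=M_1^T$. Since $\Delta_1$ is stable, closing the contour in $\CC_+$ gives $\frac1{2\pi}\int_{-\rho}^{\rho}\Delta_1(i\omega)\,d\omega\to M_1/2$ as $\rho\to\infty$. Integrating \eqref{eq:julia} therefore yields $\frac1{2\pi}\int\Delta^*\Delta\,d\omega\preceq M_1$.

Finally, $\Phi(i\omega)$ is invertible for all but finitely many $\omega$, and $R_0R_0^*\preceq\Phi$ implies $R_0^*\Phi^{-1}R_0\preceq I$. This proves \eqref{eq:bound}, and the last assertions follow from it.
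\end{IEEEproof}

\begin{myrem}
Part (b) applies to every consistent network, so $\hat G$ is the unique consistent response that maximises $\tr A_{11}$. If the decay rates $A_{11}(j,j)$ are known from other measurements, then \eqref{eq:bound} is a computable error bound for each column of $\hat G$, whatever the order of the network.
\end{myrem}

\begin{myrem}\label{rem:orders}
By part (a), when $k<p$ there are always other consistent networks if the order is unrestricted. Uniqueness must therefore refer to least order, as in \cite{HYG}, or be confirmed by one more measurement, as in Corollary \ref{col:stop} below.
\end{myrem}

\subsection{Exact Reconstruction}\label{sec:exact}

We need one property of networks of least order, proved in Appendix \ref{app:least}. It does not require the true network to have least order.

\begin{mylem}\label{lem:least}
Let $G'$ be the response matrix of a consistent network of least order. Then $G'=C(sI-A)^{-1}B'$ for some constant $B'$, where $A$ and $C$ belong to the true network.
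\end{mylem}

\begin{mythe}\label{th:exact}
For any network and any $U$ the following hold.
\begin{enumerate}
\item[(a)] $\hat G=G$ if and only if no blind frequency lies in $\CC_+$.
\item[(b)] If no blind frequency lies off the imaginary axis, then every consistent network of least order has response matrix $G$.
\item[(c)] If the true network has least order and some blind frequency lies off the imaginary axis, then there is a consistent network with the same $l$ and $q$ but a different $A_{11}$.
\end{enumerate}
\end{mythe}

\begin{IEEEproof}
Given $Y$ satisfying \eqref{eq:Y}, put $X=Y_1(sI-A_{11})-Y_2A_{21}$. Then
\begin{equation}\label{eq:X}
XC(sI-A)^{-1}=Y,\qquad XR=[I\ \ 0].
\end{equation}
Conversely, if $XR=[I\ \ 0]$, then $Y=XC(sI-A)^{-1}$ satisfies \eqref{eq:Y}. As $A$ has no eigenvalue in $\CC_+$, Lemma \ref{lem:blind} shows that $\CC_+$ is free of blind frequencies exactly when $XR=[I\ \ 0]$ has a rational solution without poles in $\CC_+$.

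(a) Write $R=R_0[\Theta\ \ \Theta_2]$ as in \eqref{eq:Theta}. Since $R_0$ has full column rank, $\hat G=G$ means $\Theta=J$. Suppose that $X$ exists. Multiplying $XR=[I\ \ 0]$ on the right by $[\Theta\ \ \Theta_2]^*$ gives
\begin{equation}\label{eq:XR0}
XR_0=\Theta^* .
\end{equation}
The left side has no pole in $\CC_+$, while the right side is proper and has poles only there. So $\Theta$ is constant and equals $J$. Conversely, if $\Theta=J$, then \eqref{eq:Theta} gives $J^T\Theta_2=0$. We may then take $X=J^TR_0^{-}$, where $R_0^-$ is the left inverse of Lemma \ref{lem:youla}.

(b) Choose $Y$ with poles only on the axis. By (a), $\hat G=G$ and $XR_0=J^T$. Let $G'$ belong to a consistent network of least order, with $G'\Up=R_0\Theta'$. By Lemma \ref{lem:least} and \eqref{eq:X},
\begin{equation*}
J^T\Theta'=XG'\Up=YB'\Up .
\end{equation*}
The left side is stable and the right side has poles only on the axis. Both are therefore constant, and equal to $I$. Since $\Theta'$ is a contraction, $\Theta'=J$ and $G'=\hat G=G$.

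(c) Let $(z,v)$ exhibit the blind frequency $\lambda$. The real and imaginary parts of $(z,v)$ and of its derivatives span a finite-dimensional space of solutions that is closed under differentiation. Its elements can be written uniquely as $(\Pi e^{\Lambda t}c,\ \Xi e^{\Lambda t}c)$, where $\Lambda$ has spectrum in $\{\lambda,\bar\lambda\}$. The first two equations of \eqref{eq:zero} hold and $A_{12}\Pi\ne0$.

An element with $v\equiv0$ and $A_{12}z\equiv0$ is a free motion of the network with $y\equiv0$. It vanishes, because a network of least order is observable. Hence $\Lambda$ is observable from the outputs $A_{12}\Pi$ and $\Xi$. Its spectrum lies in one open half-plane, so the Lyapunov equation in \eqref{eq:zero} has a definite solution $\Omega$. Lemma \ref{lem:flip} now changes $A_{11}$ by $(A_{12}\Pi)\Omega^{-1}(A_{12}\Pi)^T\neq0$.
\end{IEEEproof}

\begin{myrem}
For $k=0$ and $B_2=0$ we have $R=G$, and the condition in (a) says that $G$ is minimum phase. This is the hypothesis of \cite[Thm.~2]{HYG}. We show next that enough experiments make the condition hold automatically.
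\end{myrem}

\subsection{The Number of Experiments}\label{sec:count}

\begin{myass}\label{ass:mult}
$\rank[\lambda I-A_{22}\ \ B_2]\ge l-1$ for every $\lambda\in\CC$.
\end{myass}

This holds whenever $(A_{22},B_2)$ is controllable, and whenever $A_{22}$ has distinct eigenvalues.

\begin{mythe}\label{th:count}
Consider networks with $p$ manifest nodes and $m$ latent sources.
\begin{enumerate}
\item[(a)] Let a network satisfy Assumption \ref{ass:mult} and let $m+1\le k\le p$. For almost every choice of $k$ input directions there is no blind frequency. Hence $\hat G=G$, and every consistent network of least order has the true $G$ and $Q$.
\item[(b)] For every network and every $U$ with $k<m$, there is a continuum of consistent networks with the same $l$ and $q$ and with distinct matrices $A_{11}$.
\item[(c)] Fix $U$ and dimensions $1\le q=m<\min(p,l)$. If $k=m$, then almost every network has least order and is consistent with a network that has the same $l$ and $q$ but a different $Q$. If $k=m+1$, then almost every network has no blind frequency.
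\end{enumerate}
\end{mythe}

In (a) only the directions are generic, so the network may have any topology and any weights allowed by Assumption \ref{ass:mult}. The proof uses a dimension count.

\begin{mylem}\label{lem:gen}
Let $D(s)$ be a polynomial matrix with $N$ columns and let $\mathcal D\subset\CC$. Suppose that $\dim\ker D(\lambda)$ is at most $m$ for all but finitely many $\lambda\in\CC$, and at most $m+1$ on $\mathcal D$. If $k\ge m+1$, then almost every $T\in\RR^{k\times N}$ satisfies $\ker D(\lambda)\cap\ker T=\{0\}$ for all $\lambda\in\mathcal D$.
\end{mylem}
\begin{IEEEproof}
Discard the finitely many $\lambda$ at which the kernel has dimension above $m+1$. The remaining pairs $(\lambda,\ell)$, with $\ell$ a complex line in $\ker D(\lambda)$, form a constructible set of dimension at most $m$. For each pair, $T\ell=0$ imposes $k$ independent linear conditions on $T\in\CC^{k\times N}$. The exceptional $T$ thus lie in an algebraic set of dimension at most $kN-k+m<kN$, whose real points have measure zero.
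\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:count}]
(a) The matrix
\begin{equation*}
\bmat sI-A_{22}&-B_2\\-A_{12}&0\emat
\end{equation*}
has $l+p$ rows and normal rank $l+m$. By the Smith form, its left kernel has a polynomial basis $[D_0\ \ D]$ with $p-m$ rows that are independent at every point of $\CC$. Thus
\begin{equation}\label{eq:D}
D_0(sI-A_{22})=DA_{12},\qquad D_0B_2=0 .
\end{equation}
The map $c^T\mapsto c^TD_0(\lambda)$ sends the left kernel of $D(\lambda)$ injectively into that of $[\lambda I-A_{22}\ \ B_2]$. So $\dim\ker D(\lambda)$ equals $m$ off the spectrum of $A_{22}$, and is at most $m+1$ everywhere by Assumption \ref{ass:mult}.

By \eqref{eq:D}, every solution of $\dot z=A_{22}z+B_2v$ satisfies $D(\tfrac d{dt})A_{12}z=0$. If $\lambda$ is blind, the leading coefficient of the polynomial $e^{-\lambda t}A_{12}z(t)$ is therefore a nonzero vector in $\ker D(\lambda)\cap\ker U^T$. Lemma \ref{lem:gen} excludes this for almost all directions, and Theorem \ref{th:exact} gives the rest.

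(b) The normal rank of $U^TL$ is below that of $L$. Hence there are real polynomial vectors $\zeta(s)$ and $\xi(s)$ with $(sI-A_{22})\zeta=B_2\xi$, such that $d:=A_{12}\zeta$ is not identically zero and $U^Td\equiv0$. For real $\lambda\ne0$ with $d(\lambda)\ne0$, apply Lemma \ref{lem:flip} with $\Pi=\zeta(\lambda)$, $\Lambda=\lambda$ and $\Xi=\xi(\lambda)$. This gives
\begin{equation}\label{eq:rankone}
A_{11}'-A_{11}=\frac{2\lambda\,d(\lambda)d(\lambda)^T}{\|d(\lambda)\|^2+\|\xi(\lambda)\|^2}.
\end{equation}
The trace is a rational function of $\lambda$ that takes both signs, so it takes a continuum of values.

(c) Let $k=m$. For almost every network, $(A,C^TU)$ is controllable and $(C,A)$ is observable. Then $GU$ has McMillan degree $n$, so the network has least order. For almost every network $U^TA_{12}B_2$ is also invertible, and then the determinant of
\begin{equation}\label{eq:pencil}
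\mathcal P(s):=\bmat sI-A_{22}&-B_2\\U^TA_{12}&0\emat
\end{equation}
has degree $l-m\ge1$. Adding $tI$ to $A_{22}$ shifts its roots by $t$, so almost surely none is on the axis.

Choose a root $\lambda$ and a nonzero kernel vector $(\zeta,\xi)$. Then $\zeta\neq0$, since $B_2$ is injective. The block $\Up^TA_{12}$ does not occur in $\mathcal P$, so $\Up^TA_{12}\zeta\ne0$ for almost every value of that block. Thus $\lambda$ is blind, and Theorem \ref{th:exact}(c) gives a consistent network \eqref{eq:Gprime} with $SA_{12}^T\ne0$.

Suppose that it has the same $Q$. Then $A_{12}(sI-A_{22})^{-1}SA_{12}^T$ is diagonal. A nonzero column $j$ of $SA_{12}^T$ is then a state of $A_{22}$ that is unobservable from any row $i\ne j$ of $A_{12}$. For almost every network, no row of $A_{12}$ has such a state. Hence $Q'\neq Q$.

Now let $k=m+1$. Let the columns of $B_\perp$ be a basis of $\ker B_2^T$ and put $D(s)=B_\perp^T(sI-A_{22})$. For almost every $(A_{22},B_2)$, the pair is controllable and $\ker D(\lambda)$ has dimension $m$ for all $\lambda$. If $\lambda$ is blind, the leading coefficient of $e^{-\lambda t}z(t)$ lies in $\ker D(\lambda)\cap\ker U^TA_{12}$. Apply Lemma \ref{lem:gen} with $T=U^TA_{12}$.
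\end{IEEEproof}

When every latent node is noisy, the extra experiment is not needed.

\begin{mycol}\label{col:full}
Suppose that $B_2$ has rank $l$, so that $m=\rank A_{12}$. Then $\hat G=G$ if and only if $\rank U^TA_{12}=m$. In that case every consistent network of least order has response $G$. Some set of $m$ single-node experiments has this property, and no set of fewer than $m$ experiments does.
\end{mycol}
\begin{IEEEproof}
Every smooth $z$ solves the latent equation for some $v$. So no frequency is blind if $\ker U^TA_{12}=\ker A_{12}$, and all are blind otherwise. Apply Theorem \ref{th:exact}, and probe the nodes of $m$ independent rows of $A_{12}$.
\end{IEEEproof}

\subsection{Experiments on Single Nodes}\label{sec:graph}

A generic direction acts on all manifest nodes at once. Suppose instead that the columns of $U$ are the coordinate vectors of a set $\mathcal E$ of probed nodes. Let each latent noise input enter a different latent node. Call the set $\mathcal N$ of these $q$ nodes \emph{noisy}, and the set $\mathcal V$ of the other latent nodes \emph{quiet}.

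Fix a pattern of free entries in $A_{22}$ and $A_{12}$ that includes the diagonal of $A_{22}$, all other entries being zero. Each free entry is an edge from a latent node to a latent or manifest node. A \emph{separator} is a set of nodes that meets every directed path from $\mathcal N$ to $\mathcal E$, endpoints included.

\begin{mythe}\label{th:graph}
Suppose that $\mathcal N$ is the only separator with at most $q$ nodes. For almost all values of the free entries, and all $A_{11},A_{21}$ for which $A$ is stable, the following hold.
\begin{enumerate}
\item[(a)] Every blind frequency is an eigenvalue of $A_{22}(\mathcal V,\mathcal V)$. If this block has no eigenvalue in $\CC_+$, then $\hat G=G$.
\item[(b)] If every quiet node has a path to $\mathcal E$ that avoids $\mathcal N$, then there is no blind frequency.
\end{enumerate}
\end{mythe}

\begin{IEEEproof}
If $\lambda$ is blind, the leading coefficient $\zeta\ne0$ of $e^{-\lambda t}z(t)$ satisfies
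\begin{equation}\label{eq:rows}
\big((\lambda I-A_{22})\zeta\big)_i=0\quad(i\in\mathcal V),\qquad (A_{12}\zeta)_j=0\quad(j\in\mathcal E).
\end{equation}
Let $\mathcal S$ be the support of $\zeta$. Let $\partial\mathcal S$ be the set of nodes in $(\mathcal V\cup\mathcal E)\setminus\mathcal S$ that receive an edge from $\mathcal S$.

Up to scaling of $\zeta$, the pairs $(\lambda,\zeta)$ with support $\mathcal S$ form a complex variety of dimension $|\mathcal S|$. For each pair, \eqref{eq:rows} imposes $|\mathcal S\cap\mathcal V|+|\partial\mathcal S|$ nontrivial affine conditions on the free entries. They are independent because they involve different rows. If their number exceeds $|\mathcal S|$, the support $\mathcal S$ occurs only on a null set, as in Lemma \ref{lem:gen}. We may therefore assume $|\partial\mathcal S|\le|\mathcal S\cap\mathcal N|$.

The set $(\mathcal N\setminus\mathcal S)\cup\partial\mathcal S$ then has at most $q$ nodes. It is a separator: if the last noisy node of a path to $\mathcal E$ lies in $\mathcal S$, the path later leaves $\mathcal S$ through $\partial\mathcal S$. By hypothesis this set equals $\mathcal N$, so $\mathcal S\subset\mathcal V$ and $\partial\mathcal S=\emptyset$. The first fact and \eqref{eq:rows} make $\lambda$ an eigenvalue of $A_{22}(\mathcal V,\mathcal V)$. The second is impossible under the hypothesis of (b).
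\end{IEEEproof}

The separator condition can be met with $q+1$ probed nodes. It holds, for example, if the $j$th noisy node has edges to the $j$th and $(j+1)$th probed nodes, whatever other edges are present.

\subsection{A Reconstruction Procedure}\label{sec:alg}

The following procedure needs neither $m$ nor $l$. Start with $k=0$.
\begin{enumerate}
\item Form $\Psi$ from \eqref{eq:Psi} and compute its minimum-phase factor.
\item Form $\hat G$ from \eqref{eq:Ghat}.
\item Draw a new standard Gaussian direction $b\in\RR^p$ and measure $Gb$.
\item If $Gb=\hat Gb$, return $\hat G$ and the corresponding $Q$ from \eqref{eq:Q}. Otherwise add $b$ to the probed directions and repeat.
\end{enumerate}

\begin{mycol}\label{col:stop}
For every network and exact data, the procedure returns $G$ with probability one. Under Assumption \ref{ass:mult} it uses at most $m+2$ experiments with probability one.
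\end{mycol}
\begin{IEEEproof}
If $\hat G\ne G$, the vectors $b$ that pass Step 4 form a proper subspace. If $k=p$ then $\hat G=G$, so the procedure ends. The count follows from Theorem \ref{th:count}(a).
\end{IEEEproof}

Step 3 also reveals $b^TMb$, an unbiased estimate of the error bound $\tr M$ in \eqref{eq:bound}.

Sensitivity to errors in the spectral density was raised as a difficulty in \cite{HYG}. It needs attention here, because $\Psi$ is singular when $k>m$. Let $\tilde\Psi=\tilde\Psi^*$ be a rational estimate of any order with
\begin{equation}\label{eq:err}
\|\tilde\Psi(i\omega)-\Psi(i\omega)\|\le\frac{\delta}{1+\omega^2},\qquad0<\delta\le1 .
\end{equation}
Let $R_\delta$ be the minimum-phase factor of $\tilde\Psi+\delta I/(1-s^2)$. For $a\ge1$, estimate the unprobed responses $G\Up$ by
\begin{equation*}
G_{\delta,a}(s):=(1+a)R_\delta(s)R_\delta(a)^T\Up .
\end{equation*}

\begin{mythe}\label{th:stable}
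Suppose that no blind frequency has $\mathrm{Re}(\lambda)\ge0$. There are $c>0$ and an integer $\nu\ge1$, depending only on the network and $U$, such that
\begin{equation*}
\|G_{\delta,a}-G\Up\|_{H_2}^2\le c\big(a^{-1}+a\,\delta^{1/\nu}\big).
\end{equation*}
\end{mythe}

The proof is in Appendix \ref{app:stable}. The choice $a=\delta^{-1/(2\nu)}$ gives squared error $O(\delta^{1/(2\nu)})$, and $a=1+\log(1/\delta)$ gives convergence without knowledge of $\nu$. Condition \eqref{eq:err} also covers any number of weak latent sources that are not counted in $m$.

\section{Examples}\label{sec:ex}

\subsection{One Experiment Removes a Continuum}

The fully noisy example of \cite[Sec.~V]{HYG} has $p=2$, $B_2=1$ and
\begin{equation*}
A=\bmat-1&0&4\\0&-2&5\\-6&0&-3\emat .
\end{equation*}
With $k=0$, Lemma \ref{lem:flip} applies to every scalar $S$ with $1-6S-41S^2\ge0$. At the largest value, $S=(5\sqrt2-3)/41$, the new network has no latent noise and has $A_{22}'=-3-41S=-5\sqrt2$. By Theorem \ref{th:exact}(a) its response is $\hat G$, so
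\begin{equation*}
M=\frac{5\sqrt2-3}{41}\bmat16&20\\20&25\emat .
\end{equation*}
The spectral density alone thus suggests direct links of weight about $1.99$ in both directions, although neither exists. Both entries of $A_{12}$ are nonzero, so by Corollary \ref{col:full} one experiment on either node gives $\hat G=G$.

\subsection{Two Experiments for Any Number of Nodes}

Let one source drive a chain of $l=p\ge2$ latent nodes, with latent equations $\dot z_1=-z_1+v$ and $\dot z_{j+1}=z_j-z_{j+1}$. Choose $A_{12}$ so that
\begin{equation*}
(A_{12}z)_j=\big(\tfrac d{dt}-j\big)^{p-1}z_p,\qquad j=1,\dots,p,
\end{equation*}
along solutions. Let $A_{11}$ and $A_{21}$ be any matrices that make $A$ stable. Here $m=1$, although $A_{12}$ is invertible and the source affects every manifest node.

If only node $j$ is probed, then $\lambda=j$ is blind and $\hat G\ne G$. For $p=3$ and $j=1$ we have $d=(0,1,4)^T$ and $\xi=8$ in \eqref{eq:rankone}. This gives a consistent network in which the direct couplings between nodes 2 and 3 are both larger by $8/81$.

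If any two nodes are probed, their polynomials are coprime, so no frequency is blind. Two experiments then give all $p^2$ entries of $G$.

\section{Private Noise and Nonlinear Couplings}\label{sec:ext}

\subsection{Private Latent Noise}\label{sec:priv}

A manifest node may have noisy latent states of its own, such as the transcript of a measured protein. Counting these sources could make $m=p$. We now show that only shared sources need be counted when the aim is $Q$.

Call a column of $L$ \emph{private} if it has at most one nonzero entry. Let $L_c$ consist of the other columns, and in this subsection let $m$ denote their number. The experiments act on single nodes in a set $\mathcal E$.

\begin{myass}\label{ass:priv}
All eigenvalues of $A_{22}$ have negative real part, and:
\begin{enumerate}
\item[(i)] $L_c(\mathcal E,:)$ has rank $m$ at every point of $\CC_+$;
\item[(ii)] for each $j\in\mathcal E$ there are disjoint $m$-element subsets $\mathcal I,\mathcal J$ of $\mathcal E\setminus\{j\}$ such that $L_c(\mathcal I,:)$ and $L_c(\mathcal J,:)$ have normal rank $m$.
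\end{enumerate}
\end{myass}

These conditions are generic once $|\mathcal E|\ge2m+1$. Indeed, let $L_c=C_c(sI-A_c)^{-1}B_c$ with $A_c$ stable and $B_c$ injective. For almost every $C_c$, all $m\times m$ minors of $C_cB_c$ are nonzero, which gives (ii). Lemma \ref{lem:gen} with $\mathcal D=\CC_+$ gives (i), as in the last step of Theorem \ref{th:count}.

\begin{mythe}\label{th:priv}
Two networks that satisfy Assumption \ref{ass:priv} and have the same data have the same $Q$, whatever their orders and their numbers of private sources.
\end{mythe}

\begin{IEEEproof}
We compute $Q$ from the data. The private columns contribute a diagonal matrix to $LL^*$. Hence $I+LL^*=FF^*+L_cL_c^*$, where $F$ is diagonal, $F$ and $F^{-1}$ are stable, and $F(\infty)=I$. Put $\Sigma=(FF^*)^{-1}$. Since $\Phi=G(I+LL^*)G^*$, the matrix inversion lemma gives
\begin{equation*}
G^*\Phi^{-1}G=\Sigma-\Gamma,\qquad\Gamma:=\Sigma L_c(I+L_c^*\Sigma L_c)^{-1}L_c^*\Sigma .
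\end{equation*}
The data determine the $(\mathcal E,\mathcal E)$ block of the left side, and so the off-diagonal entries of $\Gamma(\mathcal E,\mathcal E)$.

The matrix $\Gamma$ has normal rank $m$. By (ii), $m$ is the largest size of a nonzero minor of $\Gamma(\mathcal E,\mathcal E)$ with disjoint row and column sets, so $m$ is known. For $j\in\mathcal E$, choose such a minor $\Gamma(\mathcal I,\mathcal J)$ that avoids $j$. The rank condition then gives
\begin{equation*}
\Gamma(j,j)=\Gamma(j,\mathcal J)\,\Gamma(\mathcal I,\mathcal J)^{-1}\,\Gamma(\mathcal I,j),
\end{equation*}
read as zero if $m=0$. Thus $\Sigma(j,j)$ and $F(j,j)$ are known for $j\in\mathcal E$, and so is $GFU$.

By Lemma \ref{lem:real}, $(GF,GL_c)$ is a network with spectral density $\Phi$. Its data $(\Phi,GFU)$ are now known, and its residual factor is $G[F\Up\ \ L_c]$. The matrix $G$ is invertible throughout $\CC_+$, by \eqref{eq:GH} and the stability of $A_{22}$. The matrix $[F\Up\ \ L_c]$ has full column rank there, by (i) and $U^TF\Up=0$. So this factor is minimum phase and the canonical response is $GF$. Since $F$ is diagonal, \eqref{eq:Q} returns $Q$.
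\end{IEEEproof}

With a single extrinsic source, three single-node experiments therefore generically suffice, however large the network.

\subsection{Nonlinear Couplings}

The absence of blind frequencies remains sufficient when the manifest states act nonlinearly. For $t\ge0$ consider
\begin{equation}\label{eq:nl}
dy=\big(f(y)+A_{12}z+u\big)dt+dw,\qquad dz=\big(g(y)+A_{22}z\big)dt+B_2\,d\tilde w .
\end{equation}
Here $f$ and $g$ are globally Lipschitz, $f$ is $C^2$, and $w,\tilde w$ are independent standard Brownian motions. The initial state is independent of them, and its law does not depend on $u$. Inputs are deterministic step functions of compact support.

\begin{mythe}\label{th:nl}
Consider two systems \eqref{eq:nl}, possibly of different orders, neither of which has a blind frequency for $U$. Suppose that they give the same law of $y$ for every input with values in the range of $U$. Then they give the same law for every input, and their functions $f$ differ by a constant.
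\end{mythe}

\begin{IEEEproof}
Write $y^u$ for the output under input $u$, and $y=y^0$. For bounded measurable $\varphi$, the Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\mathbb E\,\varphi(y^u)=\mathbb E\Big[\varphi(y)\exp\Big(\int u^Tdw-\tfrac12\int\|u\|^2dt\Big)\Big].
\end{equation}
By uniqueness of Laplace transforms, the two systems have the same joint law of $(y,U^Tw)$. Let $\mathcal G_t$ be the usual filtration of this pair. Differentiating $U^T(y-w)$ shows that $U^TA_{12}z$ is adapted to it.

Lemma \ref{lem:blind} with $\mathcal D=\CC$ gives a polynomial $Y$. Apply $Y_2(\tfrac d{dt})$ to the latent equation and use \eqref{eq:Y}. In the sense of distributions,
\begin{equation*}
\Up^TA_{12}z=Y_2(\tfrac d{dt})\,g(y)-Y_1(\tfrac d{dt})\,UU^TA_{12}z .
\end{equation*}
Testing against smooth functions supported in $(0,t)$ shows that the continuous process $A_{12}z$ is adapted. So are $\beta:=f(y)+A_{12}z$ and $w$.

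Hence $w$ is the martingale part of $y$ in the filtration $\mathcal G_t$. This decomposition is unique and is determined by the law of $(y,U^Tw)$. The two systems therefore have the same law of $(y,w)$, and \eqref{eq:CM} gives the first claim. They also have the same law of $(y,\beta)$. The covariation of $\beta$ with $y$ is $\int\frac{\partial f}{\partial y}(y)\,dt$, and $y(t)$ has full support for $t>0$. So the two Jacobians agree everywhere.
\end{IEEEproof}

Theorems \ref{th:count}(a) and \ref{th:graph}(b) give conditions for the hypothesis, since their proofs that no frequency is blind use only $(A_{22},B_2,A_{12})$ and $U$.

\section{Discussion and Conclusions}\label{sec:conc}

Once intrinsic noise has been recorded, the number of experiments needed to reconstruct a linear network is set by the number of latent noise sources. Fewer than $m$ experiments leave a continuum of response matrices, $m$ in general still leave an ambiguity, and under Assumption \ref{ass:mult} almost any $m+1$ give the true one. The count does not grow with the number of manifest nodes or latent states. It needs no sparsity and no minimum-phase hypothesis, and one further random experiment confirms the result.

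Several questions remain. We have assumed that each manifest node receives white noise directly, independent of the latent noise, which excludes the higher relative degrees allowed in the first model of \cite{HYG}. The graphical condition of Theorem \ref{th:graph} is sufficient only. We do not claim that the count $2m+1$ or the exponent in Theorem \ref{th:stable} is optimal. That exponent worsens as more derivatives are needed to recover the latent action from the probed directions, so with records of finite length it may pay to use more than $m+1$ experiments.

\appendices

\section{Proof of Lemma \ref{lem:blind}}\label{app:blind}

\begin{IEEEproof}
Let $\mathcal P$ be as in \eqref{eq:pencil}, now of any shape, and let $\mathcal O=[\Up^TA_{12}\ \ 0]$. The condition $Y_1\Up=I$ means $Y_1=\Up^T-Y_3U^T$ for some $Y_3$. Then \eqref{eq:Y} becomes
\begin{equation}\label{eq:OYP}
\mathcal O=[Y_2\ \ Y_3]\,\mathcal P .
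\end{equation}
Write $\mathcal P=V_1\mathcal P_0V_2$ in Smith form, with $V_1,V_2$ unimodular and with nonzero diagonal entries $\sigma_1,\dots,\sigma_\rho$ in $\mathcal P_0$. Let $c_j$ be the columns of $\mathcal OV_2^{-1}$. Equation \eqref{eq:OYP} has a solution without poles in $\mathcal D$ if and only if $c_j=0$ for $j>\rho$, and $c_j/\sigma_j$ has no pole in $\mathcal D$ for $j\le\rho$.

Fix $\lambda$. Unimodular matrices in $\frac d{dt}$ act bijectively on functions of the form $e^{\lambda t}$ times a polynomial. Put $x=V_2(\frac d{dt})(z,v)$. The equation $\mathcal P(\frac d{dt})(z,v)=0$ reads $\sigma_j(\frac d{dt})x_j=0$ for $j\le\rho$, with the other $x_j$ free, and
\begin{equation*}
\Up^TA_{12}z=\sum_jc_j(\tfrac d{dt})\,x_j .
\end{equation*}
The frequency $\lambda$ is not blind exactly when this sum vanishes for all such $x$. That happens if and only if $c_j=0$ for $j>\rho$ and, for $j\le\rho$, $c_j$ vanishes at $\lambda$ at least to the order of $\sigma_j$. Requiring this for every $\lambda\in\mathcal D$ is the condition found above.
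\end{IEEEproof}

\section{Proof of Lemma \ref{lem:least}}\label{app:least}

\begin{IEEEproof}
Let $Z$ be the unique stable, strictly proper matrix with $Z+Z^*=\Phi$. A network with stationary state covariance $P$ has $Z=C(sI-A)^{-1}PC^T$. Every consistent network therefore gives a realization
\begin{equation}\label{eq:ZGU}
[Z\ \ GU]=C(sI-A)^{-1}[PC^T\ \ C^TU]
\end{equation}
of one and the same matrix. Let $n_0$ be its McMillan degree. We first show that some consistent network has order $n_0$.

Put
\begin{equation*}
Z_e=\bmat Z&GU\\0&I/2\emat,\qquad\text{so that}\qquad Z_e+Z_e^*=\bmat\Phi&GU\\(GU)^*&I\emat .
\end{equation*}
The sum is positive semidefinite on the axis, since its Schur complement is $\Psi$. The matrix $Z_e$ has a minimal realization of order $n_0$ whose output matrix has a zero lower block. By Lemma \ref{lem:pr}, $Z_e+Z_e^*$ has a stable factor of degree at most $n_0$ whose lower block row is constant, with orthonormal rows. After an orthogonal change of inputs this factor is
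\begin{equation*}
\bmat GU&R'\\I&0\emat,\qquad R'R'^*=\Psi .
\end{equation*}
A further orthogonal change gives $R'=[R_1\ \ H_1]$ with $sR'\to[\Up\ \ 0]$. By Lemma \ref{lem:real}, the pair $(GUU^T+R_1\Up^T,\ H_1)$ is a consistent network of order at most $n_0$.

For a consistent network $(A',C')$ of least order, the realization \eqref{eq:ZGU} is thus minimal, and in particular controllable. Each function $C'(sI-A')^{-1}b$ is then a linear combination of columns of the strictly proper parts of $s^j[Z\ \ GU]$, $j\ge0$. Applying \eqref{eq:ZGU} to the true network shows that these columns have the form $C(sI-A)^{-1}\tilde b$. Hence so do the columns of $G'$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:stable}}\label{app:stable}

\begin{IEEEproof}
The constant $c$ may change from line to line. By \eqref{eq:err} and Lemma \ref{lem:youla},
\begin{equation*}
R_\delta R_\delta^*=RR^*+H_\delta H_\delta^*,\qquad\|H_\delta(i\omega)\|^2\le\frac{2\delta}{1+\omega^2},
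\end{equation*}
for a stable $H_\delta$. Moreover $[R\ \ H_\delta]=R_\delta\bar\Theta$ with $\bar\Theta$ stable and $\bar\Theta\bar\Theta^*=I$. Let $\Theta$ be the first $p-k$ columns of $\bar\Theta$, so that $G\Up=R_\delta\Theta$.

Let $\|\cdot\|_a$ be the $L^2$ norm for the Frobenius norm and the measure $d\mu_a=a\,d\omega/(\pi(a^2+\omega^2))$. A stable matrix $F$ satisfies $\int F(i\omega)\,d\mu_a=F(a)$.

Suppose that a rational $X'$ has no finite pole with $\mathrm{Re}(s)\ge0$, and that $E:=X'[R\ \ H_\delta]-[I\ \ 0]$ is bounded on the axis. Then $T:=X'R_\delta=\Theta^*+E\bar\Theta^*$ is bounded on the axis, hence stable. The stable product $(T-\Theta(a)^T)(\Theta-\Theta(a))$ vanishes at $a$. So $T-\Theta(a)^T$ and $\Theta^*-\Theta(a)^T$ are orthogonal, and
\begin{equation}\label{eq:pyth}
\|T(a)-\Theta(a)^T\|_F^2+\|\Theta-\Theta(a)\|_a^2\le\|T-\Theta^*\|_a^2\le\|E\|_a^2 .
\end{equation}
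We apply this twice.

First take $X'=X_0:=(1+s)\Up^T$. The matrix $X_0R-[I\ \ 0]$ is stable and strictly proper, so $\|E\|_a^2\le c(a^{-1}+\delta)$. By \eqref{eq:pyth},
\begin{equation}\label{eq:est1}
\|(1+a)R_\delta(a)^T\Up-\Theta(a)\|_F^2\le c(a^{-1}+\delta).
\end{equation}

Next, Lemma \ref{lem:blind} and \eqref{eq:X} give $X$ with $XR=[I\ \ 0]$ and no finite pole in the closed right half-plane. Choose $\nu\ge1$ with $X=O(|s|^\nu)$ at infinity. For $0<\tau\le1$ take
\begin{equation*}
X'=X_0+(1+\tau s)^{1-\nu}(X-X_0).
\end{equation*}
Then $X'R-[I\ \ 0]=\big(1-(1+\tau s)^{1-\nu}\big)\big(X_0R-[I\ \ 0]\big)$ has norm at most $c\tau$ on the axis, and $\|X'H_\delta\|\le c\sqrt\delta\,\tau^{1-\nu}$ there. With $\tau=\delta^{1/(2\nu)}$, \eqref{eq:pyth} gives
\begin{equation}\label{eq:est2}
\|\Theta-\Theta(a)\|_a^2\le c\,\delta^{1/\nu}.
\end{equation}

Finally,
\begin{equation*}
G_{\delta,a}-G\Up=R_\delta\big((1+a)R_\delta(a)^T\Up-\Theta(a)\big)+R_\delta\big(\Theta(a)-\Theta\big).
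\end{equation*}
We have $\|R_\delta(i\omega)\|^2\le c/(1+\omega^2)$ and $d\omega/(1+\omega^2)\le\pi a\,d\mu_a$. The result follows from \eqref{eq:est1}, \eqref{eq:est2} and $\delta\le a\,\delta^{1/\nu}$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{elowitz} M.~B. Elowitz, A.~J. Levine, E.~D. Siggia and P.~S. Swain, ``Stochastic gene expression in a single cell,'' \emph{Science}, vol.~297, 2002.

\bibitem{GW} J.~Gon\c{c}alves and S.~Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.

\bibitem{weerts} H.~H.~M. Weerts, P.~M.~J. Van den Hof and A.~G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, 2018.

\bibitem{HGB} J.~M. Hendrickx, M.~Gevers and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

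\bibitem{shi} S.~Shi, X.~Cheng and P.~M.~J. Van den Hof, ``Single module identifiability in linear dynamic networks with partial excitation and measurement,'' arXiv:2012.11414.

\bibitem{sparse} D.~Hayden, Y.~H. Chang, J.~Gon\c{c}alves and C.~J. Tomlin, ``Sparse network identifiability via compressed sensing,'' \emph{Automatica}, vol.~68, 2016.

\bibitem{hyttinen} A.~Hyttinen, F.~Eberhardt and P.~O. Hoyer, ``Learning linear cyclic causal models with latent variables,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{granger} C.~W.~J. Granger, ``Investigating causal relations by econometric models and cross-spectral methods,'' \emph{Econometrica}, vol.~37, 1969.

\bibitem{HYG} D.~Hayden, Y.~Yuan and J.~Gon\c{c}alves, ``Network identifiability from intrinsic noise,'' arXiv:1310.0375.

\bibitem{jalali} A.~Jalali and S.~Sanghavi, ``Learning the dependence graph of time series with latent factors,'' in \emph{Proc. Int. Conf. Machine Learning}, 2012.

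\bibitem{zorzi} M.~Zorzi and A.~Chiuso, ``Sparse plus low rank network identification: a nonparametric approach,'' \emph{Automatica}, vol.~76, 2017.

\bibitem{pennig} L.~Pennig, S.~W. Mogensen and N.~Kilbertus, ``Instrumental variables in continuous-time stochastic processes,'' arXiv:2611.07674.

\bibitem{garcez} A.~L. Garcez Vicente and S.~Salehkaleybar, ``Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables,'' arXiv:2610.31310.

\bibitem{saleh} S.~Salehkaleybar, ``One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state,'' arXiv:2609.19955.

\bibitem{youla} D.~C. Youla, ``On the factorization of rational matrices,'' \emph{IRE Trans. Inf. Theory}, vol.~7, 1961.

\bibitem{anderson} B.~D.~O. Anderson, ``A system theory criterion for positive real matrices,'' \emph{SIAM J. Control}, vol.~5, 1967.

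\bibitem{LP} A.~Lindquist and G.~Picci, \emph{Linear Stochastic Systems}. Springer, 2015.

\bibitem{lippi} M.~Lippi and L.~Reichlin, ``VAR analysis, nonfundamental representations, Blaschke matrices,'' \emph{J. Econometrics}, vol.~63, 1994.

\bibitem{hautus} M.~L.~J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol.~50, 1983.

\bibitem{AD} B.~D.~O. Anderson and M.~Deistler, ``Properties of zero-free transfer function matrices,'' \emph{SICE J. Control Meas. Syst. Integr.}, vol.~1, 2008.

\bibitem{woude} J.~van der Woude, ``The generic number of invariant zeros of a structured linear system,'' \emph{SIAM J. Control Optim.}, vol.~38, 1999.

\bibitem{AR} T.~W. Anderson and H.~Rubin, ``Statistical inference in factor analysis,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~5, 1956.

\end{thebibliography}

\end{document}
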